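\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\kk}{\bar{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{Detection of Communities of Arbitrary Number and Sizes\\
in a Block Spin Ising Model:\\ Statistical and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
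We study the exact recovery of the groups of a block spin Ising model from independent observations. The number $M$ of groups may be as large as half the population, and the sizes $N_1\geq\dots\geq N_M\geq2$ are arbitrary. Put $T_k=N_1+\dots+N_k$. If the smallest eigenvalue of the coupling matrix is bounded away from zero, then a sample of order $\max_{k\geq2}N_k\ln T_k$ suffices at high and critical temperature, and also at low temperature when the local fields are bounded. At high temperature this order is necessary, for every list of sizes. We also give a polynomial time algorithm which needs $\max_{k\geq2}\min\{T_k,N_k^2\}$ observations up to a logarithmic factor. For every list of sizes, we prove that polynomials of logarithmic degree can improve on this by at most a power of the logarithm. Our procedures need a lower bound on the separation of the groups, but not their number, their sizes or the coupling constants.
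\end{abstract}

\section{Introduction and Results}

Berthet, Rigollet, and Srivastava \cite{BRS} asked how many independent observations of an Ising model with two hidden groups of equal size reveal these groups. For a population of size $N$, the answer is of order $N\ln N$ or $\ln N$, depending on the parameters. L\"owe and Schubert \cite{LS} treated the critical line, where the rate $\sqrt N\ln N$ appears as well. Ballesteros, Mena, P\'erez, and Toth \cite{BMPT} then considered $M$ groups and a general positive definite coupling matrix. In their theorems, $M$, the couplings and the proportions of the groups are fixed while $N$ grows. Their algorithm uses the limiting correlations as input, and at high temperature their error bound becomes small once the sample size reaches the order $N^2\ln N$.

A population may instead consist of very many groups whose sizes have different orders of magnitude. In this article, we determine the order of the required sample size for every number of groups and every list of sizes, with constants that depend on neither. This generality brings out a phenomenon that is absent when the proportions are fixed: the sample size that determines the groups can be smaller, by a power of $N$, than the one needed by any polynomial estimator of low degree. We locate both thresholds.

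The closest work outside the Ising literature is that of Bunea, Giraud, Luo, Royer, and Verzelen \cite{BGLRV} on clustering the coordinates of a random vector with a block covariance matrix. They name the block spin model as an example. Their guarantees assume a lower bound on a covariance gap, and their minimax threshold for this gap, proved for Gaussian vectors, is expressed through the smallest group size. We borrow from them the comparison of rows of the covariance matrix and the diagonally corrected $K$-means criterion. The semidefinite relaxation of $K$-means is due to Peng and Wei \cite{PW}, and the trace penalty for an unknown number of groups appears in \cite{BGLRV,Royer}. Gaps between statistical and computational thresholds have been studied for sparse principal components \cite{BR}, for testing in ferromagnets \cite{CNL}, and for Gaussian mixtures with balanced groups \cite{EGV1,EGV2,EGV3}. Our computational lower bound follows the cumulant method of Schramm and Wein \cite{SW}, as developed by Even, Giraud, and Verzelen \cite{EGV2,EGV3}.

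\subsection{The Block Spin Ising Model}

Write $\IN_N:=\{1,\dots,N\}$. An unknown map $\iota:\IN_N\to\IN_M$, with $M\geq2$, sorts $N$ voters into groups $G_l:=\iota^{-1}(\{l\})$. We number the groups so that their sizes satisfy
\[
N_1\geq N_2\geq\dots\geq N_M\geq2,\qquad\text{and we set}\qquad T_k:=N_1+\dots+N_k.
\]
For symmetric matrices, $A>0$ and $A\geq0$ mean that $A$ is positive definite and positive semi-definite, respectively.

\begin{defn}
Let $J\in\IR^{M\times M}$ with $J>0$, and put $K_{l,m}:=J_{l,m}/\sqrt{N_lN_m}$. The block spin Ising model is the law of a vector $X\in\{-1,1\}^N$ of votes given by
\[
\IP(X=x):=Z^{-1}\exp\Big(\frac12\sum_{i,j=1}^NK_{\iota(i),\iota(j)}x_ix_j\Big),
\]
where $Z$ normalises the measure.
\end{defn}

This is the model of \cite{BMPT}. It is in the high temperature regime if $I-J>0$, in the critical regime if $I-J\geq0$ is singular, and in the low temperature regime otherwise. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$ and wish to find the partition $\mathcal G:=\{G_1,\dots,G_M\}$.

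\begin{defn}
Let $\rho_{l,m}:=\IE(X_iX_j)$ for distinct $i\in G_l$ and $j\in G_m$. Set
\[
\Delta_{l,m}:=\rho_{l,l}+\rho_{m,m}-2\rho_{l,m},\qquad w_{l,m}:=\frac1{N_l}+\frac1{N_m}\leq1.
\]
For $\kappa>0$, we call the model \emph{$\kappa$-separated} if $\Delta_{l,m}\geq\kappa w_{l,m}$ for all $l\neq m$. We write $\kk:=\min\{\kappa,\kappa^2\}$.
\end{defn}

\begin{defn}\label{def:indices}
The statistical and the computational index of the list of sizes are
\[
\omega:=\max_{2\leq k\leq M}N_k\ln T_k,\qquad\psi:=\max_{2\leq k\leq M}\min\{T_k,N_k^2\}.
\]
\end{defn}

Observe that $\max\{N_2,2\ln N\}\leq\omega\leq N_2\ln N$ and $\psi\geq N_2$. The letters $C$ and $c$ denote positive \emph{absolute} constants, whose values may differ between occurrences.

\subsection{Results}

Our first result is a bound on the correlations which holds for every finite population.

\begin{thm}\label{thm:sep}
Let $\lambda$ be the smallest eigenvalue of $J$. For all $l\neq m$,
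\begin{equation}\label{eq:sep}
\Delta_{l,m}\geq\lambda\left(\frac{(1-\rho_{l,l})^2}{N_l}+\frac{(1-\rho_{m,m})^2}{N_m}\right).
\end{equation}
In the high temperature and critical regimes, the model is $\lambda/4$-separated. In every regime, it is $\lambda e^{-4L}$-separated, where $L:=\max_l\sum_m|J_{l,m}|\sqrt{N_m/N_l}$ bounds the local field acting on a voter.
\end{thm}

Both of our procedures use only $n$, a valid $\kappa$, and the empirical correlations
\[
\bar y_{i,j}:=\frac1n\sum_{t=1}^nX_i^{(t)}X_j^{(t)},\qquad i\neq j;
\]
the second also takes the desired error probability. The first procedure scores a partition by the correlations inside its blocks and charges a fixed price per block. It returns the best partition among those whose statistical index is small compared with $n$. The second procedure removes the small groups by comparing rows of the correlation matrix, and divides the remaining voters by a convex relaxation of the same score.

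The next four theorems are our main results.

\begin{thm}[Group Identification for Arbitrary Sizes]\label{thm:upper}
There is an estimator, depending only on the sample and on $\kappa$, with the following property. If the model is $\kappa$-separated and $n\geq C\omega/\kk$, then the estimator equals $\mathcal G$ except with probability at most
\[
\exp(-c\kk n/N_2).
\]
\end{thm}

\begin{thm}[Optimality of the Sample Size]\label{thm:lower}
Fix any list of sizes and any $J$ with $0<J\leq bI$, where $b<1$. For every estimator, even one that knows $J$ and the sizes, the largest error probability over all $\iota$ with these sizes is at least
\[
\frac14\quad\text{if }n\leq\frac{1-b}{80}\,\omega,\qquad\text{and at least}\quad\frac14\exp\Big(-\frac{4n}{(1-b)N_2}\Big)\quad\text{for every }n.
\]
\end{thm}

Hence, if the spectrum of $J$ stays in a compact subset of $(0,1)$, the required sample size has the exact order $\omega$, and the error exponent has the exact order $n/N_2$.

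\begin{thm}[Group Identification in Polynomial Time]\label{thm:poly}
There is a polynomial time algorithm, whose input is the sample, $\kappa$ and $\delta\in(0,1)$, with the following property. If the model is $\kappa$-separated and
\begin{equation}\label{eq:poly}
n\geq C\,\frac{\omega+N_2\ln(1/\delta)}{\kk}+C\max_{2\leq k\leq M}\min\left\{\frac{T_k}{\kk},\frac{N_k^2\ln(N/\delta)}{\kappa^2}\right\},
\end{equation}
then it returns $\mathcal G$ with probability at least $1-\delta$.
\end{thm}

For fixed $\kappa$ and $\delta=1/N$, the right hand side of \eqref{eq:poly} is $O(\psi\ln N)$.

\begin{thm}[Failure of Low-Degree Polynomials]\label{thm:degree}
Fix any list of sizes, let $J=I/2$, and let $k$ attain the maximum defining $\psi$. Place the groups $k+1,\dots,M$ on the voters $T_k+1,\dots,N$ in a fixed way. Assign the first $T_k$ voters to the groups $1,\dots,k$ uniformly at random, subject to the sizes. Then every real polynomial $f$ of degree at most $D$ in the $nN$ observed votes satisfies
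\[
\Var\big(\IE(f\mid\iota(1),\iota(2))\big)\leq CD^{18}\,\frac n\psi\,\Var f.
\]
In particular, the squared correlation between a non-constant $f$ and $\II\{\iota(1)=\iota(2)\}$ is at most $CD^{18}n/\psi$.
\end{thm}

\begin{rem}
Suppose that $J$ and the proportions $N_l/N$ are fixed, as in \cite{BMPT}. Then $\lambda$ and $L$ are constants. Theorem \ref{thm:poly} recovers the groups from $O(N\ln N)$ observations in place of order $N^2\ln N$. It also covers the critical regime and the low temperature cases excluded in \cite{BMPT}. The low temperature hypotheses of that article serve to keep the gaps $\Delta_{l,m}$ away from $0$. In that situation we may take $\kappa$ of order $N$, and $O(\ln N)$ observations suffice. Gaps of order $N^{-1/2}$ allow $\kappa$ of order $\sqrt N$ and give the rate $\sqrt N\ln N$ of \cite{LS}.
\end{rem}

\begin{rem}
For $J=I/2$, the smallest gap has order $1/N_2$. Inserting this value into the Gaussian threshold of \cite[Theorem 3.2]{BGLRV} suggests a sample of order $N_2^2\ln N/N_M$. This agrees with $\omega$ for groups of comparable sizes, but otherwise it can be too large by a factor of order $N$.
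\end{rem}

\begin{rem}
We do not determine sharp constants. Theorem \ref{thm:degree} is unconditional, but it concerns polynomial estimators only. Failure at polylogarithmic degree is standard evidence of computational hardness \cite{SW}. It is not a proof that every polynomial time algorithm fails.
\end{rem}

After the examples in the next subsection, Section \ref{sec:recovery} proves Theorems \ref{thm:upper} and \ref{thm:poly}, and Section \ref{sec:proofs} proves Theorems \ref{thm:sep}, \ref{thm:lower} and \ref{thm:degree}. The Appendix collects the standard tools we use.

\subsection{Detection of Minorities and Small Factions}

Take $J=I/2$, so that $\kappa=1/8$ is valid, and fix $\delta$.

Consider first a minority of $s$ voters in an otherwise homogeneous population. Here $\omega=s\ln N$ and $\psi=\min\{N,s^2\}$. A population divided into $N/s$ factions of $s$ voters each has the same two indices. For $s=\sqrt N$, a sample of order $\sqrt N\ln N$ determines all the factions. Our efficient algorithm uses order $N$ observations, and low-degree polynomials need nearly as many.

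Now let $N_k=\lceil2\sqrt{M/k}\,\rceil$, so that $N\asymp M$ and the sizes range from $2$ to order $\sqrt N$. Then $T_k\asymp\sqrt{Nk}$, which gives
\[
\omega\asymp\sqrt N\ln N,\qquad\psi\asymp N^{2/3}.
\]
Theorem \ref{thm:poly} needs order $N^{2/3}(\ln N)^{1/3}$ observations. In this population the statistical difficulty comes from the largest groups, whereas the computational difficulty comes from the groups of size about $N^{1/3}$.

\section{Exact Recovery of the Group Structure}\label{sec:recovery}

Throughout this section the model is $\kappa$-separated.

\subsection{Deviation Bounds}

By Proposition \ref{prop:finetti}, we may attach to each observation a field $h^{(t)}\in\IR^M$ such that, given the fields, all votes are independent and $X_i^{(t)}$ has mean $\tanh h^{(t)}_{\iota(i)}$. Define vectors in $\IR^n$ by
\[
\boldsymbol\theta_l:=\big(\tanh h_l^{(t)}\big)_t,\qquad\boldsymbol\varepsilon_i:=\big(X_i^{(t)}\big)_t-\boldsymbol\theta_{\iota(i)}.
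\]
With the inner product $(u,v)_n:=\frac1n\sum_tu_tv_t$, put
\[
\hat\Delta_{l,m}:=(\boldsymbol\theta_l-\boldsymbol\theta_m,\boldsymbol\theta_l-\boldsymbol\theta_m)_n,\qquad W_{i,j}:=(\boldsymbol\varepsilon_i,\boldsymbol\varepsilon_j)_n-\IE\big((\boldsymbol\varepsilon_i,\boldsymbol\varepsilon_j)_n\mid h^{(1)},\dots,h^{(n)}\big).
\]
Let $\II_A\in\IR^N$ be the indicator vector of $A\subset\IN_N$. For $i\in G_l$ and $m\neq l$, set
\[
p_i:=2\II_{\{i\}}-\II_{G_l}/N_l,\qquad q_{l,m}:=\II_{G_m}/N_m-\II_{G_l}/N_l.
\]
Then $\|p_i\|\leq2$, $\|p_i\|_1\leq3$, $\|q_{l,m}\|^2=w_{l,m}$ and $\|q_{l,m}\|_\infty\leq w_{l,m}$.

\begin{lem}\label{lem:event}
Let $\mathcal E$ be the event that the following hold for all $l\neq m$, $i\in G_l$ and $j\neq i$:
\begin{enumerate}
\item[(a)] $|\bar y_{i,j}-\rho_{l,\iota(j)}|\leq\kappa/1152$ and $|(\boldsymbol\theta_l,\boldsymbol\theta_l)_n-\rho_{l,l}|\leq\kappa/1152$;
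\item[(b)] $\hat\Delta_{l,m}\geq\kappa w_{l,m}/2$;
\item[(c)] $(\boldsymbol\varepsilon_i,\boldsymbol\theta_m-\boldsymbol\theta_l)_n\leq\hat\Delta_{l,m}/8$;
\item[(d)] $|p_i^TWq_{l,m}|\leq\kappa w_{l,m}/64$.
\end{enumerate}
If $n\kk\geq C\omega$, then $\IP(\mathcal E^c)\leq C\exp(-c\kk n/N_2)$.
\end{lem}

\begin{proof}
By Hoeffding's inequality, (a) fails with probability at most $CN^2e^{-cn\kappa^2}$. This is small enough, since $n\kappa^2\geq n\kk\geq C\omega$ and $\omega\geq2\ln N$.

Fix $i\in G_l$ and $m\neq l$, and write $w=w_{l,m}$. The variable $\hat\Delta_{l,m}$ is an average of independent variables in $[0,4]$ with mean $\Delta_{l,m}\geq\kappa w$. By Chernoff's bound, (b) fails with probability at most $e^{-n\kappa w/32}$. Given fields for which (b) holds, Hoeffding's inequality bounds the probability that (c) fails by $e^{-n\hat\Delta_{l,m}/128}\leq e^{-n\kappa w/256}$. For (d), apply Proposition \ref{prop:bernstein} conditionally on the fields with $s=\kappa\sqrt w/128$. As $w\leq1$, we have $\min\{s,s^2\}\geq c\kk w$. Altogether, the pair $(i,m)$ violates one of (b)--(d) with probability at most $4e^{-cn\kk w}$.

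There are at most $T_k^2$ pairs $(i,m)$ with $\max\{\iota(i),m\}=k$, and for these $k\geq2$ and $w\geq1/N_k$. If $C$ is large, the hypothesis gives $e^{-cn\kk/(2N_k)}\leq T_k^{-4}$ for all $k\geq2$. The sum over all pairs is therefore at most $4e^{-cn\kk/(2N_2)}\sum_kT_k^{-2}$, and $\sum_kT_k^{-2}\leq1$.
\end{proof}

\subsection{A Penalised Score}

For $i\neq j$, let $d(i,j):=\max_{r\notin\{i,j\}}|\bar y_{i,r}-\bar y_{j,r}|$, and let $j(i)$ minimise $d(i,\cdot)$. Define the symmetric matrix $Y$ by
\[
Y_{i,j}:=\bar y_{i,j}\quad(i\neq j),\qquad Y_{i,i}:=\bar y_{i,j(i)}.
\]

\begin{lem}\label{lem:rows}
Suppose that $|\bar y_{i,j}-\rho_{\iota(i),\iota(j)}|\leq\eta$ for all $i\neq j$. Let $i\in G_l$ and $j\in G_m$ be distinct. If $l=m$, then $d(i,j)\leq2\eta$. If $d(i,j)\leq2\eta$, then $\Delta_{l,m}\leq8\eta$. Moreover, $|Y_{i,i}-\rho_{l,l}|\leq5\eta$.
\end{lem}

\begin{proof}
The first claim is the triangle inequality. Suppose $d(i,j)\leq2\eta$ and $l\neq m$. Choosing $r\in G_l\setminus\{i\}$ gives $|\rho_{l,l}-\rho_{l,m}|\leq4\eta$. Similarly $|\rho_{m,m}-\rho_{l,m}|\leq4\eta$, and the second claim follows. By the first claim, $d(i,j(i))\leq2\eta$. Thus $|\rho_{l,l}-\rho_{l,\iota(j(i))}|\leq4\eta$, which proves the third.
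\end{proof}

\begin{defn}
For a non-empty set $\mathcal V\subset\IN_N$, let $\mathcal B(\mathcal V)$ be the set of positive semi-definite matrices indexed by $\mathcal V$ which have non-negative entries and row sums equal to $1$. The score of $B\in\mathcal B(\mathcal V)$ is
\[
\Phi(B):=\sum_{i,j\in\mathcal V}Y_{i,j}B_{i,j}-\frac\kappa8\tr B.
\]
A partition $\mathcal P$ of $\mathcal V$ is represented by $B_{\mathcal P}:=\sum_{A\in\mathcal P}\II_A\II_A^T/|A|\in\mathcal B(\mathcal V)$.
\end{defn}

For the rest of this subsection, let $\mathcal V=G_1\cup\dots\cup G_k$ for some $k\geq1$, and restrict all matrices to $\mathcal V$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Let $B^*$ represent the true partition of $\mathcal V$. It is an orthogonal projection, and so is $\Pi:=I-B^*$. For $B\in\mathcal B(\mathcal V)$, put $b_{i,m}:=\sum_{j\in G_m}B_{i,j}$. Let $\sum'$ denote summation over all $l\neq m$ in $\IN_k$ and all $i\in G_l$. We measure how much $B$ splits groups and how much it mixes them by
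\[
U:=\tr(\Pi B\Pi)\geq0,\qquad\Gamma:=\sideset{}{'}\sum\frac{b_{i,m}}{N_l}=\frac12\sideset{}{'}\sum w_{l,m}b_{i,m}\geq0.
\]
The two expressions for $\Gamma$ agree because $B$ is symmetric. Since $\tr(B^*B)=k-\Gamma$ and the eigenvalues of $B$ lie in $[0,1]$, we have
\begin{equation}\label{eq:trace}
\tr B-k=U-\Gamma,\qquad\|B-B^*\|_F^2\leq\tr B-2(k-\Gamma)+k=U+\Gamma.
\end{equation}

The next proof splits the noise along the range of $B^*$ and its complement, as in \cite{BGLRV}. Keeping the weights $w_{l,m}$ for each pair of groups avoids any loss from unequal sizes.

\begin{prop}\label{prop:basic}
On $\mathcal E$, every $B\in\mathcal B(\mathcal V)$ satisfies
\[
\Phi(B^*)-\Phi(B)\geq\frac\kappa{16}(U+\Gamma)-\langle W,\Pi B\Pi\rangle.
\]
\end{prop}

\begin{proof}
Put $E:=B-B^*$. Its row and column sums vanish. If a matrix has entries $A_{i,j}=a_{i,\iota(j)}$, then
\begin{equation}\label{eq:rowsum}
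\langle A,E\rangle=\sideset{}{'}\sum b_{i,m}(a_{i,m}-a_{i,l}).
\end{equation}
We decompose
\[
Y_{i,j}=(\boldsymbol\theta_{\iota(i)},\boldsymbol\theta_{\iota(j)})_n+(\boldsymbol\varepsilon_i,\boldsymbol\theta_{\iota(j)})_n+(\boldsymbol\varepsilon_j,\boldsymbol\theta_{\iota(i)})_n+W_{i,j}+\Lambda_{i,j},
\]
where $\Lambda$ is diagonal with $\Lambda_{i,i}=Y_{i,i}-(\boldsymbol\theta_{\iota(i)},\boldsymbol\theta_{\iota(i)})_n$. By (a) and Lemma \ref{lem:rows}, $|\Lambda_{i,i}|\leq\kappa/192$.

We have $2(\boldsymbol\theta_l,\boldsymbol\theta_m)_n=(\boldsymbol\theta_l,\boldsymbol\theta_l)_n+(\boldsymbol\theta_m,\boldsymbol\theta_m)_n-\hat\Delta_{l,m}$. By \eqref{eq:rowsum}, (c) and (b), the first three terms of $Y$ contribute
\[
\sideset{}{'}\sum b_{i,m}\Big(-\frac12\hat\Delta_{l,m}+2(\boldsymbol\varepsilon_i,\boldsymbol\theta_m-\boldsymbol\theta_l)_n\Big)\leq-\frac\kappa8\sideset{}{'}\sum b_{i,m}w_{l,m}=-\frac\kappa4\Gamma
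\]
to $\langle Y,E\rangle$. Next, $E=\Pi B\Pi+B^*E+EB^*-B^*EB^*$. With $\tilde W:=W+\Lambda$, this and \eqref{eq:rowsum} give
\[
\langle\tilde W,E\rangle-\langle\tilde W,\Pi B\Pi\rangle=\langle(2I-B^*)\tilde WB^*,E\rangle=\sideset{}{'}\sum b_{i,m}\,p_i^T\tilde Wq_{l,m}.
\]
By (d) and the bound on $\Lambda$, we have $|p_i^T\tilde Wq_{l,m}|\leq(\frac1{64}+\frac3{192})\kappa w_{l,m}$. So the last sum is at most $\kappa\Gamma/16$. Also $\langle\Lambda,\Pi B\Pi\rangle\leq\kappa U/192$, because $\Pi B\Pi\geq0$. Using \eqref{eq:trace} for the penalty, we conclude that
\[
\Phi(B)-\Phi(B^*)\leq-\frac\kappa4\Gamma+\frac\kappa{16}\Gamma+\frac\kappa{192}U-\frac\kappa8(U-\Gamma)+\langle W,\Pi B\Pi\rangle.\qedhere
\]
\end{proof}

\subsection{Group Identification at the Optimal Sample Size}

Here $\mathcal V=\IN_N$. For any partition $\mathcal P$ of $\IN_N$, define $\omega(\mathcal P)$ from its block sizes as in Definition \ref{def:indices}. Singletons are allowed, and $\omega(\mathcal P):=0$ if there is only one block. With $c_1$ from Proposition \ref{prop:bernstein}, set
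\begin{equation}\label{eq:R}
R:=c_1n\kk/864^2.
\end{equation}

\begin{defn}
The estimator $\hat{\mathcal G}$ is a maximiser of $\Phi(B_{\mathcal P})$ among the partitions with $\omega(\mathcal P)\leq R$.
\end{defn}

The operator norm of $W$ need not be small when $n$ is much smaller than $N$. We therefore control $W$ only in the directions generated by sets of voters. For non-empty $A\subset\IN_N$, put $a_l:=|A\cap G_l|$ and
\[
v_A:=\frac{\Pi\II_A}{\sqrt{|A|}},\qquad\beta(A):=\min\{a_1,N_1-a_1\},\qquad\ell(A):=\beta(A)\ln N_1+2\sum_{l\geq2}a_l\ln T_l.
\]
Then
\begin{equation}\label{eq:vA}
\frac{\beta(A)}{2|A|}\leq\|v_A\|^2=\frac1{|A|}\sum_la_l\Big(1-\frac{a_l}{N_l}\Big)\leq1.
\end{equation}
Since $N_l/T_l^2\leq1/T_{l-1}-1/T_l$ for $l\geq2$, we also have
\begin{equation}\label{eq:kraft}
\sum_Ae^{-\ell(A)}\leq2\Big(1+\frac1{N_1}\Big)^{N_1}\prod_{l\geq2}\big(1+T_l^{-2}\big)^{N_l}\leq2e^{3/2}<9.
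\end{equation}

\begin{lem}\label{lem:length}
Suppose that $\omega\leq R$ and $\omega(\mathcal P)\leq R$, and let $U$ and $\Gamma$ belong to $B_{\mathcal P}$. Then
\[
\sum_{A\in\mathcal P}\ell(A)\|v_A\|^2\leq26R\,(U+\Gamma).
\]
\end{lem}

\begin{proof}
We have $U=\sum_{A\in\mathcal P}\|v_A\|^2$ and $\Gamma=\sum_{A\in\mathcal P}\gamma(A)$, where
\[
\gamma(A):=\sum_l\frac{a_l(|A|-a_l)}{|A|N_l}\geq\sum_l\frac{a_l}{N_l}-1.
\]
For $l\geq2$, $\ln T_l\leq R/N_l$. The second term of $\ell(A)$ is thus at most $2R(1+\gamma(A))$. As $\|v_A\|\leq1$, it contributes at most $2R(U+\Gamma)$ to the sum. It remains to show that
\begin{equation}\label{eq:beta}
\sum_{A\in\mathcal P}\beta(A)\ln N_1\leq24RU.
\end{equation}
List the blocks $A_1,A_2,\dots$ in order of decreasing size. Call $A_r$ \emph{late} if $r\geq2$ and $|A_1|+\dots+|A_r|\geq\sqrt{N_1}$. Because $\omega(\mathcal P)\leq R$, a late block satisfies $|A_r|\ln N_1\leq2R$.

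Suppose first that $|A_1|\geq\sqrt{N_1}$, so that all other blocks are late. The function $\beta$ is subadditive on disjoint sets and invariant under complements. Hence $\beta(A_1)\leq\sum_{r\geq2}\beta(A_r)$. By \eqref{eq:vA}, the left hand side of \eqref{eq:beta} is at most
\[
4\sum_{r\geq2}|A_r|\,\|v_{A_r}\|^2\ln N_1\leq8RU.
\]

Now suppose that $|A_1|<\sqrt{N_1}$. The blocks that are not late contain fewer than $\sqrt{N_1}$ voters in total, and every block has $a_1<\sqrt{N_1}$. Keeping only late blocks and the term $l=1$ in \eqref{eq:vA}, we find
\[
U\geq\frac{\ln N_1}{2R}\big(N_1-\sqrt{N_1}\big)\Big(1-\frac1{\sqrt{N_1}}\Big)\geq\frac{N_1\ln N_1}{24R},
\]
as $(1-2^{-1/2})^2>1/12$. Since $\sum_{A\in\mathcal P}\beta(A)\leq N_1$, \eqref{eq:beta} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $C$ is large, then $\omega\leq R$, so $\mathcal G$ is among the competing partitions. By Proposition \ref{prop:bernstein} and \eqref{eq:R}, the inequality
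\begin{equation}\label{eq:directions}
|v_A^TWv_A|\leq\frac\kappa{864}\Big(1+\frac{\ell(A)}R\Big)\|v_A\|^2
\end{equation}
fails for a given $A$ with probability at most $2e^{-R-\ell(A)}$. By \eqref{eq:kraft}, it holds for all $A$ outside an event of probability $18e^{-R}$.

Assume that $\mathcal E$ and all inequalities \eqref{eq:directions} hold. If $\omega(\mathcal P)\leq R$, Lemma \ref{lem:length} gives
\[
\langle W,\Pi B_{\mathcal P}\Pi\rangle=\sum_{A\in\mathcal P}v_A^TWv_A\leq\frac{27\kappa}{864}(U+\Gamma)=\frac\kappa{32}(U+\Gamma).
\]
Proposition \ref{prop:basic} and \eqref{eq:trace} now yield $\Phi(B^*)-\Phi(B_{\mathcal P})\geq\frac\kappa{32}\|B_{\mathcal P}-B^*\|_F^2$. So $\mathcal G$ is the only maximiser. The error probability is at most $Ce^{-c\kk n/N_2}+18e^{-R}$. As $\omega\geq N_2$, the ratio $\kk n/N_2$ exceeds a large constant, and we absorb the prefactors by decreasing $c$.
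\end{proof}

\subsection{Group Identification in Polynomial Time}

Let $\eta:=\sqrt{2\ln(3N^2/\delta)/n}$ and $s:=\kappa/(8\eta)$, and let $R$ be as in \eqref{eq:R}. The algorithm has three steps.
\begin{enumerate}
\item Join $i$ and $j$ by an edge if $d(i,j)\leq2\eta$. Output each connected component with at most $s$ vertices as a group. Let $\mathcal V$ be the set of remaining voters, and stop if it is empty.
\item If $|\mathcal V|>R$, output $\mathcal V$ as one group and stop.
\item Find $B\in\mathcal B(\mathcal V)$ whose score is within $\kappa/(300N^2)$ of the maximum. Output the connected components of the graph on $\mathcal V$ in which $i$ and $j$ are joined if $B_{i,j}>1/(2N)$.
\end{enumerate}
Step 3 is a semidefinite programme. Its feasible set is bounded and contains, within its affine hull, a ball of radius $1/(2N)$ around $(I+\II_{\mathcal V}\II_{\mathcal V}^T/|\mathcal V|)/2$. The ellipsoid method \cite{GLS} therefore reaches the required accuracy in polynomial time.

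\begin{proof}[Proof of Theorem \ref{thm:poly}]
By Hoeffding's inequality, the hypothesis of Lemma \ref{lem:rows} holds with this $\eta$, except with probability $\delta/3$. Assume that it holds. Each group is then a clique in the graph of Step 1. An edge between different groups $G_l$ and $G_m$ forces $\kappa w_{l,m}\leq8\eta$, and hence $N_l,N_m>s$. Thus Step 1 outputs exactly the groups of size at most $s$. It leaves $\mathcal V=G_1\cup\dots\cup G_k$, where the number $k:=|\{l:N_l>s\}|$ is not random.

If $k\geq2$, then $N_k>s$ implies $n<384N_k^2\ln(N/\delta)/\kappa^2$. For large $C$, condition \eqref{eq:poly} then forces $n\geq CT_k/\kk$, so $|\mathcal V|=T_k\leq R$. Consequently Step 2 produces an output only if $k=1$, and this output is correct.

It remains to treat $k\geq1$ and $T_k\leq R$. By Proposition \ref{prop:bernstein}, the restriction of $W$ to $G_1\cup\dots\cup G_k$ has operator norm at most $\kappa/32$, except with probability
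\[
2\cdot9^Re^{-c_1n\kk/64^2}\leq2e^{-R}.
\]
This norm bound gives $\langle W,\Pi B\Pi\rangle\leq\kappa U/32$ for all $B\in\mathcal B(\mathcal V)$. On $\mathcal E$, Proposition \ref{prop:basic} and \eqref{eq:trace} then show that $\Phi(B^*)-\Phi(B)\geq\frac\kappa{32}\|B-B^*\|_F^2$. So the matrix found in Step 3 differs from $B^*$ by less than $1/(3N)$ in every entry. The entries of $B^*$ are $0$ between groups and at least $1/N$ within groups, so Step 3 is correct. By \eqref{eq:poly} and Lemma \ref{lem:event}, the total error probability is at most $\delta/3+\IP(\mathcal E^c)+2e^{-R}\leq\delta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:sep}, \ref{thm:lower} and \ref{thm:degree}}\label{sec:proofs}

We use the field $h$ and the variables $\theta_l=\tanh h_l$ of Proposition \ref{prop:finetti}. Let $\mathbf N$ be the diagonal matrix with entries $N_l$, and let $Q(u):=u^2/2-\ln\cosh u$, an even convex function. The density of $h$ is proportional to
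\begin{equation}\label{eq:density}
\exp\Big(-\frac12h^T(K^{-1}-\mathbf N)h-\sum_lN_lQ(h_l)\Big),\qquad K^{-1}=\mathbf N^{1/2}J^{-1}\mathbf N^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sep}}

By construction, $h$ is a function of $X$ plus an independent Gaussian vector with covariance $K\geq\lambda\mathbf N^{-1}$. We may therefore write $h_l=h_l'+\sqrt{\lambda/N_l}\,g_l$, where $g_1,\dots,g_M$ are independent standard normal variables that are also independent of $h'$. For $l\neq m$, Gaussian integration by parts gives
\[
\IE\big(g_l(\theta_l-\theta_m)\big)=\sqrt{\lambda/N_l}\;\IE(1-\theta_l^2)=\sqrt{\lambda/N_l}\,(1-\rho_{l,l}).
\]
The same holds with $l$ and $m$ exchanged. Since $\Delta_{l,m}=\IE(\theta_l-\theta_m)^2$, Bessel's inequality for the orthonormal pair $g_l,g_m$ proves \eqref{eq:sep}.

Suppose that $I-J\geq0$, so that $K^{-1}\geq\mathbf N$. As $N_l\geq2$, the function \eqref{eq:density} is $e^{-2Q(h_l)}$ times an even log-concave function. By Proposition \ref{prop:logconcave}(a), the density of $h_l$ is $e^{-2Q(u)}=e^{-u^2}\cosh^2u$ times an even log-concave function of $u$. The latter is non-increasing in $|u|$. Proposition \ref{prop:logconcave}(c) yields
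\[
\rho_{l,l}=\IE\tanh^2h_l\leq\frac{\int e^{-u^2}\sinh^2u\,\textup du}{\int e^{-u^2}\cosh^2u\,\textup du}=\frac{e-1}{e+1}<\frac12.
\]
So the model is $\lambda/4$-separated.

In any regime, given all other votes, $X_i$ is subject to a field of modulus at most $\sum_mN_m|K_{\iota(i),m}|\leq L$. It thus takes either value with conditional probability at least $e^{-2L}/2$. For distinct $i,j\in G_l$, we obtain $1-\rho_{l,l}=2\IP(X_i\neq X_j)\geq e^{-2L}$. The last claim follows from \eqref{eq:sep}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

As in \cite{BRS}, we compare partitions that differ by an exchange of two voters.

\begin{lem}\label{lem:KL}
Let $0<J\leq bI$ with $b<1$. Let $i\in G_l$ and $j\in G_k$ with $l<k$, and let $\IP'$ be the model in which $i$ and $j$ have exchanged groups. The relative entropy between $\IP$ and $\IP'$, in either order, is at most $4/((1-b)N_k)$.
\end{lem}

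\begin{proof}
The negative logarithm of \eqref{eq:density} has Hessian at least $(1/b-1)\mathbf N$. For $u\in\IR^N$, condition on $h$ and apply Proposition \ref{prop:logconcave}(b) to the conditional mean of $u^TX$. Since $\IE X=0$, this gives
\begin{equation}\label{eq:variance}
\IE(u^TX)^2\leq\|u\|^2+\frac b{1-b}\sum_m\frac1{N_m}\Big(\sum_{r\in G_m}u_r\Big)^2\leq\frac{\|u\|^2}{1-b}.
\end{equation}
The two models have the same normalising constant, and
\[
\ln\frac{\textup d\IP}{\textup d\IP'}=(X_i-X_j)A,\qquad A:=\sum_{r\notin\{i,j\}}\big(K_{l,\iota(r)}-K_{k,\iota(r)}\big)X_r.
\]
Given the other votes and the event $X_i\neq X_j$, the vote $X_i$ has mean $\tanh A$ under $\IP$. Hence the relative entropy is at most $2\IE(A\tanh A)\leq2\IE A^2$. If $e_l$ denotes the $l$-th canonical vector of $\IR^M$, the squared norm of the coefficient vector of $A$ is at most
\[
\big\|J\big(e_l/\sqrt{N_l}-e_k/\sqrt{N_k}\big)\big\|^2\leq w_{l,k}\leq2/N_k.
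\]
Now apply \eqref{eq:variance}. The roles of $\IP$ and $\IP'$ are symmetric.
\end{proof}

Let $k$ attain the maximum defining $\omega$. Fix $\iota$ and $j\in G_k$. Consider $\iota$ together with the $T_{k-1}$ maps obtained by exchanging $j$ with a voter in $G_1\cup\dots\cup G_{k-1}$. The resulting partitions are distinct, because their blocks containing $G_k\setminus\{j\}$ are distinct. We have $T_{k-1}+1\geq3$ and $(T_{k-1}+1)^2\geq2T_{k-1}\geq T_k$. By Lemma \ref{lem:KL} and Proposition \ref{prop:testing}, the largest error probability is at least
\[
1-\frac{\ln2}{\ln3}-\frac{8n}{(1-b)N_k\ln T_k}.
\]
This exceeds $1/4$ if $n\leq(1-b)\omega/80$. The second bound of the theorem follows from the two-point bound in Proposition \ref{prop:testing}, applied to one exchange between $G_1$ and $G_2$. \qed

\subsection{Proof of Theorem \ref{thm:degree}}

Write $T:=T_k$, $\nu:=N_k$ and $\pi_l:=N_l/T$ for $l\leq k$, so that $\psi=\min\{T,\nu^2\}$. We may assume $D\geq1$ and $CD^{18}n\leq\psi$, since otherwise there is nothing to prove. In particular, $\nu\geq8D^2$.

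As $J=I/2$, the groups vote independently given $\iota$. Averaging $f$ over the votes of the groups $k+1,\dots,M$ leaves $\IE(f\mid\iota(1),\iota(2))$ unchanged and increases neither the degree nor the variance. Since votes square to $1$, we may thus assume that $f$ is a multilinear polynomial in the variables $X_a:=X_i^{(t)}$, $a=(i,t)\in\IN_T\times\IN_n$.

The fields $h_l^{(t)}$ are independent of each other and of $\iota$. Put $\vartheta_{(i,t)}:=\tanh h^{(t)}_{\iota(i)}$. Fix $l_1,l_2\leq k$, and for $\alpha\subset\IN_T\times\IN_n$ define
\[
\chi:=\II\{\iota(1)=l_1,\ \iota(2)=l_2\},\qquad\mathcal K_\alpha:=\cum\big(\chi,(\vartheta_a)_{a\in\alpha}\big).
\]
Joint cumulants are recalled in Proposition \ref{prop:cumulants}. Our first lemma is a version of the bound of \cite{SW} for means that are not bounded away from $\pm1$.

\begin{lem}\label{lem:SW}
We have $\Cov(f,\chi)^2\leq2\Var f\sum_{1\leq|\alpha|\leq D}\mathcal K_\alpha^2$.
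\end{lem}

\begin{proof}
Let $\partial_\alpha f$ be the mixed partial derivative in the variables indexed by $\alpha$. By multilinearity, $\IE(\chi f(X))=\IE(\chi f(\vartheta))$ and $\IE f(X)=\IE f(\vartheta)$. Applying Proposition \ref{prop:cumulants}(b) to each monomial gives
\begin{equation}\label{eq:cov}
\Cov(f,\chi)=\sum_{1\leq|\alpha|\leq D}\mathcal K_\alpha\,\IE\,\partial_\alpha f(\vartheta).
\end{equation}
Given $\iota$ and the fields, the terms of the expansion $f(X)=\sum_\alpha\partial_\alpha f(\vartheta)\prod_{a\in\alpha}(X_a-\vartheta_a)$ are orthogonal. With the Cauchy-Schwarz inequality, we obtain
\[
\Var f\geq\sum_{1\leq|\alpha|\leq D}\IE\Big(\big(\partial_\alpha f(\vartheta)\big)^2\prod_{a\in\alpha}(1-\vartheta_a^2)\Big)\geq\sum_{1\leq|\alpha|\leq D}\frac{\big(\IE\,\partial_\alpha f(\vartheta)\big)^2}{\IE\prod_{a\in\alpha}(1-\vartheta_a^2)^{-1}}.
\]
By H\"older's inequality given $\iota$, each denominator is at most $\max_{l\leq k}\IE\cosh^{2D}h_l\leq\max_{l\leq k}\IE e^{Dh_l^2}$. The density of $h_l$ is proportional to $e^{-N_lu^2/2}e^{-N_lQ(u)}$. By Proposition \ref{prop:logconcave}(c), $\IE e^{Dh_l^2}\leq(1-2D/N_l)^{-1/2}\leq2$. The Cauchy-Schwarz inequality in \eqref{eq:cov} completes the proof.
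\end{proof}

Two sources of dependence enter $\mathcal K_\alpha$: the common field of a group, and the prescribed group sizes. We treat the first by an induction on zero-free regions, in the style of \cite{Barvinok}.

\begin{lem}\label{lem:ursell}
Let $u_{l,b}$ be the $b$-th cumulant of $\theta_l$. It vanishes for odd $b$, and
\[
|u_{l,b}|\leq(8b/N_l)^{b-1},\qquad2\leq b\leq N_l.
\]
\end{lem}

\begin{proof}
The first claim holds by symmetry. Put $\epsilon:=1/(2N_l)$, and for $0\leq r\leq N_l$ and $z\in\mathbb C^r$ let
\[
Z_r(z):=\sum_{x\in\{-1,1\}^r}\exp\Big(\epsilon\sum_{i<j}x_ix_j+\sum_iz_ix_i\Big).
\]
We claim that $Z_r\neq0$ and $|\partial_iZ_r/Z_r|\leq1$ for all $i$ on the polydisc $\|z\|_\infty\leq\frac14+(N_l-r)\epsilon$. This is trivial for $Z_0=1$. For the inductive step, write $z=(z',z_r)$ and
\[
Z_r(z)=e^{z_r}Z_{r-1}(z'+\epsilon\II)+e^{-z_r}Z_{r-1}(z'-\epsilon\II),
\]
where $\II=(1,\dots,1)$. The segment between $z'-\epsilon\II$ and $z'+\epsilon\II$ lies in the polydisc for $r-1$. Integrating the logarithmic derivative along it shows that the ratio of the two summands is $e^{2\zeta}$, where
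\[
|\zeta|\leq|z_r|+(r-1)\epsilon\leq\frac34<\frac\pi4.
\]
Hence $Z_r(z)\neq0$ and $|\partial_rZ_r/Z_r|=|\tanh\zeta|\leq\tan|\zeta|\leq1$. By symmetry, the claim follows.

Products of distinct votes in $G_l$ have the same expectations as the corresponding powers of $\theta_l$. So $u_{l,b}$ is the joint cumulant of any $b$ distinct votes in $G_l$, which is the corresponding mixed derivative of $\ln Z_{N_l}$ at $0$. Choose $b-1$ disjoint subsets of $\{2,\dots,N_l\}$, each of size $s:=\lfloor(N_l-1)/(b-1)\rfloor\geq N_l/(2b)$. Set the coordinates in the $j$-th subset equal to $y_j$, and all others to $0$. Then $\partial_1Z_{N_l}/Z_{N_l}$ is analytic and bounded by $1$ for $\|y\|_\infty\leq1/4$. Its mixed derivative in $y_1,\dots,y_{b-1}$ at $0$ equals $s^{b-1}u_{l,b}$. By Cauchy's estimate, this has modulus at most $4^{b-1}$.
\end{proof}

Estimates like the next one are due to F\'eray \cite{Feray} and, in quantitative form, to Even, Giraud, and Verzelen \cite{EGV3}. We give a direct proof of the version we need. Let $\IE^\circ$ denote expectation when the labels $\iota(i)$ are instead independent with law $(\pi_l)_{l\leq k}$.

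\begin{lem}\label{lem:urn}
Let $V_0,\dots,V_r\subset\IN_T$ be non-empty sets whose union has $v$ elements, where $2v^2\leq\nu$. Let $q$ be the number of components of the graph on $\{0,\dots,r\}$ that joins $j$ and $j'$ if $V_j\cap V_{j'}\neq\emptyset$. Let $I_j$ be the indicator that $\iota$ takes prescribed values on $V_j$. Then
\[
|\cum(I_0,\dots,I_r)|\leq\Big(\frac{2v^2}\nu\Big)^{q-1}3^{r+1}\sum_\sigma(|\sigma|-1)!\prod_{F\in\sigma}\IE^\circ\prod_{j\in F}I_j,
\]
where $\sigma$ runs over the partitions of $\{0,\dots,r\}$.
\end{lem}

\begin{proof}
Let $\mu(F):=\IE^\circ\prod_{j\in F}I_j$. Let $a_l(F)$ count the voters to which some $I_j$, $j\in F$, assigns the label $l$, and let $a(F):=\sum_la_l(F)$. Then $\IE\prod_{j\in F}I_j=\mu(F)\Psi_F(1)$, where
\[
\Psi_F(z):=\prod_l\prod_{0\leq s<a_l(F)}\Big(1-\frac{sz}{N_l}\Big)\Big/\prod_{0\leq s<a(F)}\Big(1-\frac{sz}T\Big).
\]
If the prescriptions in $F$ conflict, then $\mu(F)=0$, and we read $\mu(F)\Psi_F$ as $0$. Otherwise $a(F)\leq v$. In that case $\Psi_F$ is analytic on the disc $|z|\leq z_0:=\nu/(2v^2)$, where $|\Psi_F|\leq e^{1/4}e^{1/2}<3$.

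Let $H(z)$ be the right hand side of \eqref{eq:cum} with the moments replaced by $\mu(F)\Psi_F(z)$. We must bound $H(1)$, and $z_0\geq1$. By the Schwarz lemma, it suffices to show that $H$ vanishes to order at least $q-1$ at $0$. Assume $q\geq2$. As a formal power series,
\[
\ln\Psi_F(z)=\sum_{p\geq1}\frac{z^p}p\Big(\frac{P_p(a(F))}{T^p}-\sum_l\frac{P_p(a_l(F))}{N_l^p}\Big),\qquad P_p(a):=\sum_{0\leq s<a}s^p.
\]
Here $P_p$ is a polynomial of degree $p+1$ without constant term. Moreover, $a_l(F)$ is the sum of $a_l(F\cap\mathcal C)$ over the components $\mathcal C$. Expand into monomials in these numbers, and collect the monomials by the non-empty set $\mathcal S$ of components they involve. This gives $\ln\Psi_F=\sum_{\mathcal S}\phi_{\mathcal S}(F)$. The series $\phi_{\mathcal S}(F)$ is divisible by $z^{\max\{1,|\mathcal S|-1\}}$. It depends only on the sets $F\cap\mathcal C$ with $\mathcal C\in\mathcal S$, and it vanishes if one of them is empty.

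Introduce variables $y_{\mathcal S}$, and define $H_y$ like $H$ but with the moments $\mu(F)\exp(\sum_{\mathcal S}y_{\mathcal S}\phi_{\mathcal S}(F))$. Each coefficient of $H_y$ in $z$ is a polynomial in $y$. Split the components into two non-empty classes, and set $y_{\mathcal S}=0$ whenever $\mathcal S$ meets both. The moments then factorise across the split, so $H_y=0$ by Proposition \ref{prop:cumulants}(a). Consequently, the sets $\mathcal S$ in any monomial in $y$ that occurs in $H_y$ connect all $q$ components. They therefore satisfy $\sum(|\mathcal S|-1)\geq q-1$, and the coefficient of that monomial is divisible by $z^{q-1}$. Setting all $y_{\mathcal S}=1$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:Kalpha}
Let $1\leq d:=|\alpha|\leq D$. Let $v$ be the size of the set consisting of the voters $1,2$ and the voters appearing in $\alpha$. Then $\mathcal K_\alpha=0$ unless $d$ is even and $\alpha$ involves at most $d/2$ observations. In all cases,
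\[
|\mathcal K_\alpha|\leq\pi_{l_1}\pi_{l_2}\,(72d^4)^d\,T^{-(v-2)/2}\,\psi^{-d/4}.
\]
\end{lem}

\begin{proof}
Apply Proposition \ref{prop:cumulants}(c), conditioning on $\iota$. As $\chi$ is a function of $\iota$, it forms a block on its own in every non-zero term. By independence and symmetry of the fields, every other block has even size and belongs to a single observation. This proves the first claim. It also shows that $\mathcal K_\alpha$ is a sum of at most $d^d$ terms
\[
\cum(\chi,\xi_1,\dots,\xi_r),\qquad\xi_j:=\sum_{l\leq k}u_{l,|V_j|}\,\II\{\iota\equiv l\text{ on }V_j\}.
\]
Here $V_j$ is the set of voters in the $j$-th block, $|V_j|\geq2$, $\sum_{j=1}^r|V_j|=d$ and $r\leq d/2$.

Set $V_0:=\{1,2\}$, and let $q$ be as in Lemma \ref{lem:urn}. That lemma applies, because $v\leq d+2\leq2D$ and $\nu\geq8D^2$. Put
\[
\bar\xi_0:=\chi,\qquad\bar\xi_j:=\sum_{l\leq k}N_l^{-(|V_j|-1)}\,\II\{\iota\equiv l\text{ on }V_j\}\quad(j\geq1).
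\]
Expand the cumulant over the labels, apply Lemmas \ref{lem:ursell} and \ref{lem:urn}, and sum over the labels again. The result is
\begin{equation}\label{eq:term}
|\cum(\chi,\xi_1,\dots,\xi_r)|\leq(8d)^d\Big(\frac{2v^2}\nu\Big)^{q-1}3^{r+1}\sum_\sigma(|\sigma|-1)!\prod_{F\in\sigma}\IE^\circ\prod_{j\in F}\bar\xi_j.
\end{equation}

For each $j\geq1$, draw a path through $V_j$. Then $\bar\xi_j$ is the product, over the edges $\{i,i'\}$ of this path, of the factors
\[
\varphi(i,i'):=\II\{\iota(i)=\iota(i')\}/N_{\iota(i)}.
\]
These satisfy $0\leq\varphi\leq1/\nu$ and $\IE^\circ(\varphi(i,i')\mid\iota(i))=1/T$. The $d-r$ path edges and one extra edge $\{1,2\}$ form a multigraph with $v$ vertices and $q$ components. Choose a spanning forest that contains the extra edge. It contains $v-q-1$ path edges. Bound the factor of every other path edge by $1/\nu$. For each $F\in\sigma$, the remaining path edges belonging to $F$ form a forest in which $1$ and $2$ are not connected. Integrating out leaves other than $1$ and $2$, one at a time, gives a factor $1/T$ per edge. Finally, $\IE^\circ\chi=\pi_{l_1}\pi_{l_2}$. Hence
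\begin{align*}
\nu^{-(q-1)}\prod_{F\in\sigma}\IE^\circ\prod_{j\in F}\bar\xi_j&\leq\pi_{l_1}\pi_{l_2}\,T^{-(v-q-1)}\,\nu^{-(d-r-v+2q)}\\
&=\pi_{l_1}\pi_{l_2}\,T^{-(v-2)/2}\;T^{-(v-2q)/2}\,\nu^{-(d-r-(v-2q))}.
\end{align*}
Every component has at least two vertices, so $0\leq v-2q\leq v-q-1\leq d-r$. The product of the last two factors is therefore at most $\psi^{-(d-r)/2}\leq\psi^{-d/4}$.

For the other factors in \eqref{eq:term}, use $q-1\leq r\leq d/2$ and $v\leq2d$. They give $(2v^2)^{q-1}\leq(3d)^d$ and $3^{r+1}\sum_\sigma(|\sigma|-1)!\leq(3(r+1))^{r+1}\leq(3d)^d$. Multiplying by $(8d)^d$ and by the bound $d^d$ on the number of terms proves the lemma.
\end{proof}

We now count the sets $\alpha$ with $\mathcal K_\alpha\neq0$ and given $d$ and $v$. There are at most $T^{v-2}$ choices for the voters other than $1$ and $2$, and at most $n^{d/2}$ choices for the set of observations. After that, there are at most $\binom{d^2}d\leq(3d)^d$ choices for $\alpha$. For each $d$, the number $v$ takes at most $d+1\leq2^d$ values. Lemma \ref{lem:Kalpha} gives
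\[
\sum_{1\leq|\alpha|\leq D}\frac{\mathcal K_\alpha^2}{(\pi_{l_1}\pi_{l_2})^2}\leq\sum_{\substack{2\leq d\leq D\\d\text{ even}}}\big(6\cdot72^2d^9\big)^d\Big(\frac n\psi\Big)^{d/2}\leq CD^{18}\frac n\psi.
\]
In the last step we summed a geometric series, using that $D^{18}n/\psi$ is smaller than a suitable absolute constant. Since $\IE\chi\geq\pi_{l_1}\pi_{l_2}/2$, Lemma \ref{lem:SW} yields
\[
\big(\IE(f\mid\chi=1)-\IE f\big)^2=\frac{\Cov(f,\chi)^2}{(\IE\chi)^2}\leq CD^{18}\frac n\psi\Var f.
\]
Averaging over the law of $(\iota(1),\iota(2))$ proves the variance bound. The statement about the correlation follows by the Cauchy-Schwarz inequality. \qed

\appendix

\section{Appendix}

The following is the de Finetti, or Hubbard-Stratonovich, representation of the model; see \cite{KT,BMPT}.

\begin{prop}\label{prop:finetti}
Let $S_l:=\sum_{i\in G_l}X_i$. Let $h$ be the sum of $KS$ and an independent centred Gaussian vector with covariance $K$. Then $h$ has a density proportional to $e^{-h^TK^{-1}h/2}\prod_l\cosh^{N_l}h_l$. Given $h$, the votes are independent, and $X_i$ has mean $\theta_{\iota(i)}$, where $\theta_l:=\tanh h_l$. In particular, $\rho_{l,m}=\IE(\theta_l\theta_m)$ and $\Delta_{l,m}=\IE(\theta_l-\theta_m)^2$.
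\end{prop}

\begin{proof}
The joint density of $(X,h)$ is proportional to
\[
\exp\Big(\frac12S^TKS-\frac12(h-KS)^TK^{-1}(h-KS)\Big)=e^{-h^TK^{-1}h/2}\prod_ie^{h_{\iota(i)}x_i}.\qedhere
\]
\end{proof}

The remaining statements are standard. The first combines Bernstein's inequality for products of sub-Gaussian variables with a net argument \cite[Sections 2.7, 2.8 and 4.4]{Vershynin}.

\begin{prop}\label{prop:bernstein}
Let $\varepsilon^{(1)},\dots,\varepsilon^{(n)}$ be independent random vectors with independent centred coordinates bounded by $2$ in modulus. Let $W$ be $\frac1n\sum_t\varepsilon^{(t)}(\varepsilon^{(t)})^T$ minus its expectation. There is an absolute constant $c_1>0$ such that, for all unit vectors $p,q$ and all $s>0$,
\[
\IP(|p^TWq|>s)\leq2e^{-c_1n\min\{s,s^2\}}.
\]
A fixed principal submatrix of $W$ of order $m$ has operator norm larger than $2s$ with probability at most $9^m$ times this bound.
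\end{prop}

Parts (a) and (b) below are Pr\'ekopa's theorem and the Brascamp-Lieb inequality; see \cite{BL}. Part (c) is Chebyshev's association inequality.

\begin{prop}\label{prop:logconcave}
\begin{enumerate}
\item[(a)] Integrating a log-concave function over some of its variables gives a log-concave function.
\item[(b)] If $h$ has density $e^{-V}$ and $\nabla^2V\geq A>0$ for a constant matrix $A$, then $\Var g(h)\leq\IE(\nabla g(h)^TA^{-1}\nabla g(h))$ for bounded smooth $g$.
\item[(c)] Multiplying a probability density on $\IR$ by a positive non-increasing function of $|u|$ and renormalising does not increase the mean of a non-negative non-decreasing function of $|u|$.
\end{enumerate}
\end{prop}

Next are the inequalities of Fano and of Bretagnolle and Huber \cite[Chapter 2]{Tsybakov}.

\begin{prop}\label{prop:testing}
Let $P_0,\dots,P_m$, $m\geq1$, be probability measures whose relative entropies with respect to $P_0$ are at most $H$. Every rule for identifying the index from one draw has largest error probability at least $1-(H+\ln2)/\ln(m+1)$, and also at least $e^{-H}/4$.
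\end{prop}

The joint cumulant of a finite family of bounded random variables is the multilinear expression
\begin{equation}\label{eq:cum}
\cum\big((\xi_j)_j\big):=\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{F\in\sigma}\IE\prod_{j\in F}\xi_j,
\end{equation}
where $\sigma$ runs over the partitions of the index set. Part (c) below is due to Brillinger \cite{Brillinger}.

\begin{prop}\label{prop:cumulants}
\begin{enumerate}
\item[(a)] If all moments factorise across a split of the index set into two non-empty parts, then \eqref{eq:cum} vanishes. This is a polynomial identity, so it also holds for formal moments.
\item[(b)] $\IE\big(\chi\prod_{a\in\gamma}\xi_a\big)=\sum_{\alpha\subset\gamma}\cum\big(\chi,(\xi_a)_{a\in\alpha}\big)\,\IE\prod_{a\in\gamma\setminus\alpha}\xi_a$.
\item[(c)] For any random element $\iota$, $\cum\big((\xi_j)_j\big)=\sum_\sigma\cum\big((\cum((\xi_j)_{j\in F}\mid\iota))_{F\in\sigma}\big)$.
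\end{enumerate}
\end{prop}

\end{document}
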